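# The optimal rate of input nonlinearity recovery in systems that contract on average

Claude

*Autonomous unpublished manuscript*

***Abstract*—A memoryless nonlinearity drives a nonlinear difference equation that is additive in the lagged outputs. The input is i.i.d. on an interval, with a density bounded away from zero, and sub-Gaussian noise disturbs only the measurements. The order and all characteristics are unknown. The characteristics have Hölder smoothness $s>1$, obey known amplitude, Lipschitz and sector bounds, and satisfy a nondegeneracy condition. For every such system with a negative Lyapunov exponent, we recover the input nonlinearity, up to scale and offset, at the rate $n^{-s/(1+\kappa s)+\eta}$ at almost every point, for any $\eta>0$. Here $\kappa$ is the positive zero of the moment Lyapunov exponent, or 2 if there is no zero below 2. For Gaussian noise the exponent is optimal in the local minimax sense, even if the dynamics is known. The usual exponent $s/(2s+1)$ is the least favorable case, and all values in $[s/(2s+1),s)$ occur.**

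***Index Terms*—System identification, nonparametric identification, Hammerstein system, minimax rate, moment Lyapunov exponent.**

## I. Introduction

A twice differentiable input characteristic of a Hammerstein system can be recovered at the rate $n^{-2/5}$, see [6], [7]. Greblicki [5] showed that the kernel estimate keeps this rate when the dynamic subsystem is nonlinear. The rate is optimal for ordinary regression [14], and it is also the benchmark in recent work on learning nonlinear systems from one trajectory, see [15], [16]. We ask whether it remains optimal when the dynamics is nonlinear.

In general it does not. For the difference equations in Examples 1–3 of [5], under the restrictions of Section II, the optimal exponent is $s/(1+\kappa s)$. Here $s$ is the smoothness of the characteristics, and $\kappa\le2$ measures how strongly the dynamics contracts on average. One algorithm attains this exponent, up to the scale and offset of the characteristic, without knowing $s$, $\kappa$, the order or the dynamics. For $\kappa<2-1/s$, this nonparametric rate is faster than the parametric rate $n^{-1/2}$.

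The explanation is that a system which contracts on average may still expand occasionally. Two copies whose characteristics differ by $\delta$, driven by the same input, then separate visibly during a fraction of about $\delta^\kappa$ of the time. Equating $n\delta^\kappa$ with the metric entropy $\delta^{-1/s}$ gives the exponent.

Power laws of this kind go back to Kesten [11] and are familiar in the physics of synchronization [13]. Their connection with the moment Lyapunov exponent was established in [2] for stochastic flows and in [4] for random circle maps. Unusually fast estimation of finitely many parameters of autonomous systems was studied, mostly numerically, in [9].

In our problem the dynamics is an unknown function too, and an error in it might cancel an error in the input characteristic. The main step, Lemma 6, shows quantitatively that only errors of scale and offset can be cancelled.

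## II. Identification problem and algorithm

The system is described by $W_n=m(U_n)$ and

$$V_{n+1}=g_1(V_n)+\cdots+g_k(V_{n-k+1})+W_n,\qquad Y_n=V_n+Z_n. \tag{1}$$

Its state is $X_n=[V_n,\ldots,V_{n-k+1}]^T$, with $X_0=0$, and we write $g(x)=\sum_i g_i(x_i)$. The $U_n$ are i.i.d. on $[-1,1]$, with a density bounded away from zero. The $Z_n$ are i.i.d., independent of the input, and $Ee^{tZ_n}\le e^{\sigma^2t^2/2}$ for some $\sigma$ and all $t$. We observe $(U_0,Y_0),\ldots,(U_n,Y_n)$.

The *a priori* information consists of three numbers $\gamma<1$, $M$ and $L$. The $g_i$ are defined on $[-M,M]$, and

$$\sum_{i=1}^k\sup_{v\ne0}\left|\frac{g_i(v)}{v}\right|\le\gamma,\qquad |m|\le\frac{(1-\gamma)M}{2},\qquad m,g_1,\ldots,g_k\text{ are $L$-Lipschitz}. \tag{2}$$

For (1), the first inequality is the stability condition (12) of [5]. The cube $\mathcal X=[-M,M]^k$ is invariant. We use the maximum norm $|x|$ and the induced matrix norm.

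Let $\|\cdot\|_s$ be the Hölder norm of order $s$. For integer $s$, it requires a Lipschitz derivative of order $s-1$. We assume that

$$\|m\|_s,\|g_1\|_s,\ldots,\|g_k\|_s<\infty\quad\text{for some }s>1, \tag{3}$$

$$m\text{ takes both signs},\qquad m'\ne0\text{ a.e.},\qquad g_k'\ne0\text{ a.e.} \tag{4}$$

No symmetry is required.

Let $X_n(x)$ be the trajectory started at $x$, and let $D_n(x)=\partial X_n(x)/\partial x$. Let $\mathcal O$ be the set of states reachable from 0 when the $W_t$ lie in the interior of the range of $m$. Its closure $\bar{\mathcal O}$ is invariant. The moment Lyapunov exponent is

$$\Lambda(q)=\lim_{n\to\infty}\frac1n\log\sup_{x\in\bar{\mathcal O}}E\|D_n(x)\|^q,\qquad q>0,$$

and the limit exists by subadditivity. Our last restriction is contraction on average:

$$\Lambda(q)<0\quad\text{for some }q>0. \tag{5}$$

It holds if and only if the top Lyapunov exponent is negative, see Appendix A. Define

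$$\kappa=\sup\{q\in(0,2]:\Lambda(q)<0\},\qquad r=\frac{s}{1+\kappa s}.$$

The function $\Lambda$ is either identically $-\infty$, or finite and convex with $\Lambda(q)/q$ nondecreasing. Hence $\Lambda<0$ on $(0,\kappa)$ and $\Lambda>0$ on $(\kappa,2]$.

The algorithm is an output error method with a complexity penalty of the type introduced in [1]. A *model* is a collection $\theta=(\tilde g_1,\ldots,\tilde g_{k(\theta)},\tilde m)$, of any order $k(\theta)$, that satisfies (2). Its state and output, computed from the observed input and the zero initial state, are $\tilde X_t$ and $\tilde V_t$.

Enumerate by $i=1,2,\ldots$ the triples $(k',s',H)$ in which $k',H$ are positive integers and $s'>1$ is rational. Among the models of order $k'$ whose functions have $\|\cdot\|_{s'}\le H$, select a smallest $2^{-j}$-net $\mathcal N_{ij}$ in the uniform norm, $j=1,2,\ldots$. By the entropy bound for Hölder balls [12],

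$$\log|\mathcal N_{ij}|\le C_i2^{j/s'}.$$

Let $\ell(\theta)$ be the least value of $\log|\mathcal N_{ij}|+i+j$ over the nets containing $\theta$. Then $\sum_\theta e^{-\ell(\theta)}\le1$.

For $n=2,4,8,\ldots$, let $\hat\theta_n$ minimize

$$\sum_{t=1}^n(Y_t-\tilde V_t)^2+\ell(\theta)\log n+k(\theta)\frac{n}{\log^5n} \tag{6}$$

over the union of the nets. The minimum exists because each set $\{\ell\le\text{const}\}$ is finite. The estimate $\hat m_n$ is the input characteristic of $\hat\theta_n$. Between powers of two it is left unchanged.

As is customary for block-oriented systems, the error is measured up to scale and offset:

$$d_q(\tilde m)=\inf_{a,b}\int_{-1}^1|a\tilde m(u)+b-m(u)|^q\,du.$$

Below, $c$ and $C$ are positive constants. They may depend on the true system, on the signal distributions and on fixed exponents, but not on the model, the sample size or the time horizon.

## III. Convergence of the algorithm

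*Theorem 1:* Let the system of Section II satisfy (2)–(5). For every $\eta>0$,

$$E\,d_\kappa(\hat m_n)=O\big(n^{-\kappa(r-\eta)}\big). \tag{7}$$

Moreover, there are random numbers $a_n,b_n$ such that, with probability one,

$$a_n\hat m_n(u)+b_n-m(u)=O\big(n^{-r+\eta}\big)\quad\text{at almost every }u. \tag{8}$$

In particular, for almost all triples $(u,u_1,u_2)$, substituting $\hat m_n$ for $m$ in $(m(u)-m(u_1))/(m(u_2)-m(u_1))$ recovers this ratio at the rate in (8).

*Proof:* Fix $p\in(0,\kappa)$ and a rational $s'\in(1,s]$. Take $q\in(\kappa,2)$ if $\kappa<2$, and $q=2$ otherwise. Write

$$S(\theta)=\sum_{t=1}^n(V_t-\tilde V_t)^2.$$

A model of order below $k$ is treated as one of order $k$ by appending zero functions. For models of order at most $k$, put

$$\tilde\rho_T(x,y)=\sum_{t=0}^TE|X_t(x)-\tilde X_t(y)|^2,\qquad R_T(\theta)=\min_{x,y\in\mathcal X}\tilde\rho_T(x,y), \tag{9}$$

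where the two trajectories have the same input. Let $T=\lceil\log^2n\rceil$.

Condition on the input and apply the sub-Gaussian tail bound to each model. Since $\sum e^{-\ell}\le1$, with probability at least $1-2/n$, all models in the nets satisfy

$$2\Big|\sum_{t=1}^nZ_t(\tilde V_t-V_t)\Big|\le\tfrac12S(\theta)+4\sigma^2(\ell(\theta)+\log n). \tag{10}$$

Next, let $k(\theta)\le k$ and divide time into blocks of length $T+1$. The sum of $|X_t-\tilde X_t|^2$ over a block is at most $b=4M^2(T+1)$. Its conditional mean, given the earlier inputs, is at least $R_T(\theta)$. Using $e^{-x}\le1-x/2$ on $[0,1]$, block by block, we get

$$Ee^{-kS(\theta)/b}\le\exp\Big(-\Big\lfloor\frac n{T+1}\Big\rfloor\frac{R_T(\theta)}{2b}\Big).$$

By Markov's inequality, with probability at least $1-1/n$, all such models in the nets satisfy

$$R_T(\theta)\le C\,\frac{\log^4n}{n}\,\big(S(\theta)+\ell(\theta)\log n\big). \tag{11}$$

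Choose $2^{-j}$ of order $n^{-s'/(1+ps')}$. By (3), the nets contain a model $\theta^*$ of order $k$, within $2^{-j}$ of the true system, with $\ell(\theta^*)\le C2^{j/s'}$. Define

$$\Omega=\tfrac32\big(S(\theta^*)+\ell(\theta^*)\log n\big)+8\sigma^2\log n.$$

Lemma 1 in the Appendix gives $E\Omega\le Cn^{1/(1+ps')}\log n$. Comparing (6) at $\hat\theta_n$ and $\theta^*$ and using (10), we obtain, for $\log n\ge8\sigma^2$,

$$\tfrac12\big(S(\hat\theta_n)+\ell(\hat\theta_n)\log n\big)+\big(k(\hat\theta_n)-k\big)\frac n{\log^5n}\le\Omega. \tag{12}$$

Suppose that (10) and (11) hold and that $\Omega<n/\log^5n$. Then $k(\hat\theta_n)\le k$. If $k(\hat\theta_n)<k$, then (11) and (12) give $R_T(\hat\theta_n)\le C/\log n$. For large $n$ this contradicts Lemma 5, because $g_k$ is not constant near zero. Thus $k(\hat\theta_n)=k$, and Lemma 6 yields

$$d_q(\hat m_n)\le C\big(n^{-1}\Omega\log^4n+e^{-cT}\big).$$

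The excluded event has probability at most $(3+E\Omega\log^5n)/n$, and always $d_q\le2M^q$. Therefore

$$E\,d_q(\hat m_n)\le Cn^{-ps'/(1+ps')}\log^6n.$$

By Hölder's inequality, $Ed_\kappa\le C(Ed_q)^{\kappa/q}$. Taking $p,q$ close to $\kappa$ and $s'$ close to $s$ proves (7).

For $n$ a power of two, choose rational $a_n,b_n$ that attain $d_\kappa(\hat m_n)$ to within $e^{-n}$. By (7) with $\eta/2$ in place of $\eta$,

$$E\int_{-1}^1\sum_{n=2,4,8,\ldots}n^{\kappa(r-\eta)}|a_n\hat m_n(u)+b_n-m(u)|^\kappa\,du<\infty.$$

Almost surely, the series is finite at almost every $u$, which gives (8). ■

The converse holds even for a weaker measure of error. Let $e(\tilde m,m)$ be the infimum of those $\epsilon$ for which, with some $a$ and $b$, the inequality $|a\tilde m+b-m|\le\epsilon$ holds outside a set of measure at most $1/40$. Since $e^\kappa\le40d_\kappa$, Theorem 1 gives $e(\hat m_n,m)=O(n^{-r+\eta})$ in probability.

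Fix $g$, $s$ and $H$. Let $\mathcal H$ be the set of all $m$ that satisfy (2) and $\|m\|_s\le H$. It is compact in the uniform metric. Let $\mathcal H_0$ consist of those $m\in\mathcal H$ for which the system satisfies (2)–(5), and write $r(m)$ for the corresponding exponent.

*Theorem 2:* Let the noise be Gaussian with variance $\sigma^2>0$. Let $\check m_n$ be any estimate, possibly depending on $g$.

(a) If $m\in\mathcal H_0$ and $\beta>r(m)$, then, for every neighborhood $\mathcal U$ of $m$ in $\mathcal H$,

$$\sup_{\mu\in\mathcal U}P_\mu\{e(\check m_n,\mu)>n^{-\beta}\}\to1.$$

(b) The set of $m\in\mathcal H_0$ for which $e(\check m_n,m)=O(n^{-\beta})$ in probability, with some $\beta>r(m)$, is of the first Baire category in $\mathcal H$.

*Proof:* Choose $p<\kappa$ and $\beta'$ with $s/(1+ps)<\beta'<\beta$. For some $N$, we have $\sup_{\bar{\mathcal O}}E\|D_N(x)\|^p<1$. Replace $m$ by $m_0=(1-\tau)m$ with a small $\tau>0$. The reachable set does not grow, and $D_N$ changes uniformly little. Hence $\Lambda(p)<0$ for $m_0$ too. We may also assume that $m_0$ is interior to $\mathcal U$.

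Let $\omega$ be smooth, supported in $(0,1)$ and equal to 1 on $[1/4,3/4]$. Put $\delta=n^{-\beta'}$, $\nu=\lfloor c\delta^{-1/s}\rfloor$, and

$$\mu_\iota(u)=m_0(u)+\delta\sum_{j=0}^{\nu-1}\iota_j\,\omega(\nu u-j),\qquad \iota\in\{0,1\}^\nu.$$

For small $c$ and large $n$, all $\mu_\iota$ lie in $\mathcal U$. By the Varshamov–Gilbert bound [14], there are at least $2^{\nu/8}$ words $\iota$ at mutual Hamming distances at least $\nu/8$. Any two of the corresponding functions differ by $\delta$ on a set of measure at least $1/16$.

Suppose that some $\tilde m$ has $e(\tilde m,\mu_\iota)<\epsilon$ for two of these words, with $\epsilon$ small. The two exceptional sets have total measure at most $1/20$. Outside them choose a point $u$ at which the two functions differ by $\delta$. Also outside them, choose $u_1,u_2\in[-1,0]$ with $|m_0(u_1)-m_0(u_2)|\ge c$, which is possible because the level sets of $m_0$ are null. For both words,

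$$\left|\frac{\tilde m(u)-\tilde m(u_1)}{\tilde m(u_2)-\tilde m(u_1)}-\frac{\mu_\iota(u)-m_0(u_1)}{m_0(u_2)-m_0(u_1)}\right|\le C\epsilon,$$

so $\delta\le C\epsilon$. Consequently, for large $n$, an estimate with error at most $n^{-\beta}$ determines the word.

By Lemma 1 applied at $m_0$, the Kullback divergence of $P_{\mu_\iota}$ from $P_{m_0}$ is

$$\frac1{2\sigma^2}\sum_{t=1}^nE(V_t-\tilde V_t)^2\le Cn\delta^p=o(\nu).$$

Fano's inequality [14] bounds the average probability of finding the word by $8(Cn\delta^p+\log2)/(\nu\log2)$. This tends to zero, which proves (a).

For (b), consider the sets

$$\mathcal C_{\beta,j}=\{\mu\in\mathcal H:P_\mu\{e(\check m_n,\mu)\le n^{-\beta}\}\ge1/2\text{ for all }n\ge j\}.$$

They are closed, because $e$ is Lipschitz in $\mu$ and, for fixed $n$, the law of the data is continuous in $\mu$ in total variation. Each $m$ described in (b) belongs to some $\mathcal C_{\beta,j}$ with rational $\beta>r(m)$. By (a), it lies on the boundary of that set. These countably many boundaries are nowhere dense. ■

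## IV. Examples

*Example 1:* If the $g_i$ are linear, (1) is a Hammerstein system. Then $D_n$ is the $n$th power of a stable matrix, so $\kappa=2$ and $r=s/(2s+1)$. The exponent is the same whenever $\sum_i\sup|g_i'|<1$.

*Example 2:* Let $U_n$ be uniform on $[-1,1]$, let $0<\gamma<1$, and consider

$$V_{n+1}=\frac\gamma\pi\sin(\pi V_n)\cos(3\pi V_n)+m(U_n).$$

For bounded odd $m$, the system meets all restrictions of [5]. Here

$$g'(v)=\gamma\varphi(v),\qquad \varphi(v)=2\cos4\pi v-\cos2\pi v.$$

Take first $m(u)=u$. The fractional parts of $V_1,V_2,\ldots$ are then independent and uniform, so

$$\Lambda(q)=q\log\gamma+\log\int_0^1|\varphi(v)|^q\,dv.$$

We have $\int_0^1\varphi^2=5/2$. Moreover, $\varphi=4(\cos2\pi v-z_+)(\cos2\pi v-z_-)$ with $z_\pm=(1\pm\sqrt{33})/8$. Since $\int_0^1\log|\cos2\pi v-z|\,dv=-\log2$ for $|z|\le1$, we get $\int_0^1\log|\varphi|=0$.

Thus $\|\varphi\|_{L^q}$ increases continuously from 1 to $\sqrt{5/2}$ as $q$ runs through $(0,2]$, and (5) holds for every $\gamma<1$. For $\gamma\le\sqrt{2/5}$ we have $\kappa=2$. For larger $\gamma$, the number $\kappa$ solves $\gamma\|\varphi\|_{L^\kappa}=1$ and decreases to zero as $\gamma\to1$. Hence $r$ takes every value in $[s/(2s+1),s)$. For $s=2$, the exponent equals $2/5$ up to $\gamma\approx0.632$, reaches $2/3$ at $\gamma\approx0.738$, and tends to 2 as $\gamma\to1$.

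Linearity of $m$ is not essential. For general $m$, the number $e^{\Lambda(q)}$ lies between the infimum and the supremum over $w$ of $E|g'(w+m(U_0))|^q$. So $\kappa$ is continuous in $m$ at the identity. Within $\mathcal H$, uniform closeness to the identity also implies $m'>0$. A whole neighborhood of the identity therefore lies in $\mathcal H_0$, with exponents as close as we like to those just computed.

## V. Final remarks

The scale must be left free when $r>1/2$. Replacing $m$ by $am$ and $g(x)$ by $ag(x/a)$ changes the output to $aV_n$. In Gaussian noise, $a$ cannot then be determined more accurately than $n^{-1/2}$.

Knowledge of the structure (1) is also needed. In Example 2, let $m(u)=u$ and $\tilde m=m+h$, where $h$ is odd and $|h'|\le1/2$. The system

$$\xi_{n+1}=g\big(\xi_n+\tilde m^{-1}(\zeta_n)\big),\qquad\zeta_{n+1}=\tilde m(U_n)$$

has the general state space form of [5], and its output $\xi_n+\zeta_n$ equals $V_n+h(U_{n-1})$. If such alternatives are admitted, the problem contains ordinary regression for $h$, and the gain is lost.

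Our results concern systems without process noise and with a negative Lyapunov exponent. We do not claim the exponent $r$ for the uniform error or, when $\kappa<2$, for the $L^2$ error. The minimization of (6) is an exhaustive search, and we do not know an efficient algorithm with the same rate.

## Appendix

Restrictions (2)–(5) on the true system hold in all lemmas.

### A. Preliminaries

If $\mu$ is $L$-Lipschitz on a compact interval $I$, then $\tau(w)=\min\{u:\mu(u)=w\}$ is a Borel right inverse of $\mu$. Since $\tau^{-1}(A)\subset\mu(A)$,

$$\int_{\mu(I)}h(\tau(w))\,dw\le L\int_Ih(u)\,du\quad\text{for Borel }h\ge0. \tag{13}$$

In particular, for every model, the law of $\tilde m(U_0)$ dominates $c$ times Lebesgue measure on the range of $\tilde m$. By (4), $W_0$ has a density $f_W$.

By (2), if a model of order $k$ receives values $|\tilde m(U_t)|\le w$, then

$$|\tilde X_{jk}(x)|\le\gamma^jM+w/(1-\gamma). \tag{14}$$

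Fix $c_0>0$ such that the range of $m$ contains $[-3c_0,3c_0]$, and let $Q=[-c_0,c_0]^k$. From a state in $Q$, any next output in $[-c_0,c_0]$ requires a value of $\tilde m$ of modulus at most $2c_0$. Together with (14), this gives an $N_0$ with the following property.

**(P)** For every model of order $k$ with $\sup|\tilde m-m|\le c_0$, and every initial state, each point of $Q$ can be reached in exactly $N_0$ steps. Moreover, the law of $\tilde X_{N_0}$ dominates $c$ times Lebesgue measure on $Q$.

For the true system, (P) is Doeblin's condition. Hence $X_n(x)$ converges in total variation, uniformly in $x$, to a stationary law on $\bar{\mathcal O}$. The top Lyapunov exponent is $\lambda=\inf_nn^{-1}E\log\|D_n\|$ under this law.

By Jensen's inequality, (5) implies $\lambda<0$. Conversely, if $\lambda<0$, then $\log(\|D_N\|+\epsilon)$ has a negative stationary mean for some $N$ and $\epsilon>0$. For large $j$, its sum over $j$ consecutive blocks has mean below $-1$ from every initial state. This sum is bounded and dominates $\log\|D_{jN}\|$, so (5) holds for small $q$.

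Finally, because the $g_i'$ are continuous, for each fixed $n$,

$$X_n(y)-X_n(x)=D_n(x)(y-x)+o(|y-x|) \tag{15}$$

uniformly in $x,y\in\mathcal X$ and in the input.

*Lemma 1:* Let $0<p\le2$ and $\Lambda(p)<0$. If all functions of a model of order $k$ are uniformly within $\delta$ of the true ones, then $\sup_nE(V_n-\tilde V_n)^2\le C\delta^p$.

*Proof:* We use a truncated distance, as in the weak Harris theorem [8]. Choose $N$ and $\epsilon>0$ with $E(\|D_N(x)\|+\epsilon)^p\le1/2$ on $\bar{\mathcal O}$. By (15), there is an $\epsilon_0>0$ such that

$$|X_N(x)-X_N(y)|\le(\|D_N(x)\|+\epsilon)|x-y|\quad\text{for }|x-y|\le\epsilon_0.$$

Put $\varrho(x,y)=\min(1,|x-y|/\epsilon_0)^p$, and let $x\in\bar{\mathcal O}$, $y\in\mathcal X$. Then $N$ steps of the true system never increase the mean of $\varrho$, and at least halve it if $\varrho(x,y)<1$.

By (14), at some multiple $N_1$ of $N$, both trajectories are within $\epsilon_0/4$ of zero with probability bounded below. This covers the case $\varrho(x,y)=1$. Hence, in all cases, $E\varrho(X_{N_1}(x),X_{N_1}(y))\le\alpha\varrho(x,y)$ with a constant $\alpha<1$.

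Now $|\tilde X_t(y)-X_t(y)|\le C\delta$ for $t\le N_1$. Since $(a+b)^p\le(1+\eta)a^p+C_\eta b^p$ for any $\eta>0$, we obtain

$$E\varrho(X_{N_1}(x),\tilde X_{N_1}(y))\le\alpha'\varrho(x,y)+C\delta^p,\qquad\alpha'<1.$$

Iteration from $x=y=0$ gives $E\varrho(X_n,\tilde X_n)\le C\delta^p$ at multiples of $N_1$. The Lipschitz bounds extend this to all $n$. Finally, $|x-y|^2\le C\varrho(x,y)$ on $\mathcal X$. ■

### B. Separation of trajectories

A *path* from $x$ is a sequence $v_1,\ldots,v_n$, $n\ge k$, of successive outputs of the true system started at $x$, produced by values $W_t$ interior to the range of $m$. This is an open condition on $(x,v_1,\ldots,v_n)$. The end state depends only on the last $k$ values. For fixed $n$, the joint density of the outputs is bounded below on the set of paths.

It follows that $\mathcal O$ is open, and that paths from $\bar{\mathcal O}$ end in $\mathcal O$. The set $\mathcal O$ is connected, being an increasing union of continuous images of cubes. Passing through 0, we can join any state by a path to any state of $\mathcal O$.

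Call a value $v$ *regular* if $g_k'(v)\ne0$. Call a state or a path regular if all its values are. Regular values form an open set of full measure. By a small perturbation, any state can therefore be joined by a regular path to any regular state of $\mathcal O$.

Let $J(v)$ be the matrix with first column $[g_1'(v),\ldots,g_k'(v)]^T$, ones on the superdiagonal and zeros elsewhere. It is invertible for regular $v$. The matrix $J(0)$ is stable, because $\sum_i|g_i'(0)|\le\gamma$.

Define $\Psi_j(x)=\sum_{i=j}^kg_i(x_{i-j+1})$ for $j=1,\ldots,k$, and $\Psi_{k+1}=0$. Then

$$V_{n+1}=\Psi_1(X_n)+W_n,\qquad \Psi_j(X_{n+1})=g_j(V_{n+1})+\Psi_{j+1}(X_n).$$

Let $\Psi'$ be the Jacobian of $(\Psi_1,\ldots,\Psi_k)$. Differentiation gives

$$\Psi'(X_n(x))D_n(x)=\Pi_n(x)\Psi'(x),\qquad \Pi_n(x)=J(V_n)\cdots J(V_1). \tag{16}$$

Moreover, $\det\Psi'(x)=\pm\prod_ig_k'(x_i)$. For a path we likewise write $\Pi=J(v_n)\cdots J(v_1)$.

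*Lemma 2:* Fix $x\in\mathcal X$ and a vector $\zeta\ne0$. For regular $y\in\mathcal O$, let $F(y)$ be the span of the vectors $\Pi\zeta$ over all regular paths from $x$ to $y$. Then $F=F(y)$ does not depend on $y$. If $v$ is the first coordinate of a state in $\bar{\mathcal O}$, then

$$J(v)F\subset F,\qquad (J(v)-J(0))R^k\subset F.$$

*Proof:* A regular path from $y$ to $y'$ has an invertible matrix $\Pi$, and $\Pi F(y)\subset F(y')$. There is also a regular path back, so the dimensions agree and $\Pi F(y)=F(y')$.

Take any $z\in\mathcal O$ and a regular path from $z$. The same values form a path from every $y$ near $z$, with the same $\Pi$ and the same end $y'$. Hence $F(y)=\Pi^{-1}F(y')$ for all regular $y$ near $z$. Since regular states are dense and $\mathcal O$ is connected, $F$ is constant.

Let $v$ be regular and the first coordinate of a state in $\mathcal O$. Perturbing the earlier values of a path to that state, we find a transition with output $v$ between two regular states of $\mathcal O$. Thus $J(v)F\subset F$. Continuity extends this to all $v$ in the statement, including $v=0$.

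If the first coordinate of a vector is zero, $J(0)$ shifts its coordinates upward. Since $F\ne\{0\}$, it therefore contains a vector $\xi$ with $\xi_1\ne0$. Only the first column of $J(v)-J(0)$ can be nonzero, so its range is spanned by $(J(v)-J(0))\xi\in F$. ■

*Lemma 3:* Let $\kappa<q\le2$, and let $K$ be a compact set of regular states. For all $x\in K$, $y\in\mathcal X$ and $T\ge0$,

$$|x-y|^q\le C\big(\rho_T(x,y)+e^{-cT}\big),\qquad\text{where }\rho_T(x,y)=\sum_{t=0}^TE|X_t(x)-X_t(y)|^2.$$

*Proof:* Let $\Gamma=\max(1,\sup_v\|J(v)\|^{kq})$. The density of $X_k(y)$, evaluated at $X_k(y)$, equals $\prod_{t<k}f_W(W_t)$. Choose $H_0$ so that this product exceeds $H_0$ with probability at most $1/(4\Gamma)$. Choose a compact set $K_0\subset\mathcal O$ of regular states such that $\mathcal O\setminus K_0$ has measure at most $1/(4\Gamma H_0)$.

Call a block of $k$ steps *good* if its product is at most $H_0$ and it ends in $K_0$. From any state of $\bar{\mathcal O}$, a block fails to be good with probability at most $1/(2\Gamma)$.

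In the first part of the proof we show that, for regular $x$ and $\xi\ne0$,

$$\sup_nE\big\{|D_n(x)\xi|^q\,1_{K_0}(X_n(x))\big\}=\infty. \tag{17}$$

Apply Lemma 2 with $\zeta=\Psi'(x)\xi\ne0$. Let $\|\cdot\|_F$ be the norm of a matrix restricted to $F$.

The numbers $\sup_{y\in\bar{\mathcal O}}E\|\Pi_n(y)\|_F^q$ are unbounded in $n$. Otherwise, the identity

$$\Pi_n=J(0)^n+\sum_{t=1}^nJ(V_n)\cdots J(V_{t+1})\,\big(J(V_t)-J(0)\big)\,J(0)^{t-1},$$

Lemma 2 and the Markov property would give $\sup_{\bar{\mathcal O}}E\|\Pi_n(y)\|^q=O(n^2)$. The rows of $D_n(y)$ are the first rows of $\Pi_t(y)\Psi'(y)$, $n-k\le t<n$. We would get $\Lambda(q)\le0$, which is false.

Put

$$\beta_n(B)=\int_BE\big\{\|\Pi_n(y)\|_F^q\,1_{K_0}(X_n(y))\big\}\,dy.$$

Split $n$ blocks according to the first good block $i$ and the last good block $j$. Each block before $i$ or after $j$ contributes a factor of at most $1/2$. Thus, for $y\in\bar{\mathcal O}$,

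$$E\|\Pi_{kn}(y)\|_F^q\le2^{-n}+\Gamma H_0\sum_{1\le i\le j\le n}2^{-(i-1)}\beta_{k(j-i)}(K_0)\,2^{-(n-j)}.$$

Hence $\sup_n\beta_n(K_0)=\infty$. By compactness, there is a $y_0\in K_0$ such that $\sup_n\beta_n(B)=\infty$ for every small cube $B$ centered at $y_0$.

Choose regular paths from $x$ to $y_0$, of lengths $n_1,\ldots,n_{\dim F}$, whose vectors $\Pi\zeta$ form a basis of $F$. Let their values vary in small cubes, with the same cube $B$ for their end states. The resulting vectors $\zeta_j$ stay in $F$ and close to that basis. So $\|A\|_F^q\le C\sum_j|A\zeta_j|^q$ for every matrix $A$.

Apply this to $A=\Pi_n(y)$, where $y\in B$ is the common end state, and integrate over the cubes. The path densities are bounded below, so the Markov property gives

$$\beta_n(B)\le C\sum_jE\big\{|\Pi_{n+n_j}(x)\zeta|^q\,1_{K_0}(X_{n+n_j}(x))\big\}.$$

By (16), $|\Pi_t(x)\zeta|\le C|D_t(x)\xi|$. This proves (17).

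For the second part, enlarge $K$ so that it contains an open set $G\supset K_0$. With $G$ in place of $K_0$, the expectation in (17) is lower semicontinuous in $(x,\xi)$. By compactness, there is an $N$ such that, for every $x\in K$ and $|\xi|=1$, it exceeds 3 at some $n\le N$. By (15), there is then an $\epsilon_0>0$ such that, whenever $x\in K$ and $|x-y|\le\epsilon_0$,

$$2|x-y|^q\le E\big\{|X_n(x)-X_n(y)|^q\,1_K(X_n(x))\big\}\quad\text{for some }n\le N. \tag{18}$$

Let $C_1=\max((2M)^q,\epsilon_0^{q-2})$. We prove by induction on $j$ that

$$|x-y|^q\le C_1\big(\rho_{jN}(x,y)+2^{-j}\big),\qquad x\in K,\ y\in\mathcal X.$$

This is clear for $j=0$. It is also clear for every $j$ if $|x-y|>\epsilon_0$, since $\rho_0(x,y)=|x-y|^2$. In the remaining case, apply the inequality for $j$ under the expectation in (18). Since $E\rho_{jN}(X_n(x),X_n(y))\le\rho_{(j+1)N}(x,y)$, we obtain it for $j+1$. ■

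### C. From the output error to the input characteristic

The next lemma is a local integral version of the stability of the additive functional equation [10]. Its proof uses the self-correction idea of [3].

*Lemma 4:* Let $\mu$ be $L$-Lipschitz on a compact interval $I\subset[-1,1]$, with a range of length $h_0\ge h_*>0$. Let $\Xi$ be an interval of length at least $4h_0$. If $\phi,\psi$ are bounded Borel functions and

$$\int_I\int_\Xi|\phi(\xi+\mu(u))-\psi(\xi)-m(u)|^q\,d\xi\,du\le\delta,$$

then $\int_I|a\mu+b-m|^q\le C\delta$ for some $a,b$. The constant depends only on $q$, $L$, $h_*$ and $I$.

*Proof:* We may assume that $\mu(I)=[0,h_0]$ and $\Xi=[0,4h_0]$. Denote the inner integral by $\chi(u)$, and let $\tau$ be the right inverse in (13).

For every $h\in[0,h_0/2]$, (13) gives a $w\in[0,h_0/2]$ with $\chi(\tau(w))+\chi(\tau(w+h))\le C\delta$. Put $\Delta(h)=m(\tau(w+h))-m(\tau(w))$. Subtracting the two expressions eliminates $\psi$ and gives

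$$\int|\phi(y+h)-\phi(y)-\Delta(h)|^q\,dy\le C\delta, \tag{19}$$

where the integral is over $[h_0/2,4h_0]$. For $h\in(h_0/2,h_0]$, put $\Delta(h)=2\Delta(h/2)$. Then (19), with the integral over $[h_0,3h_0]$, holds for every $h\in[0,h_0]$.

Write an increment of $\phi$ over $h+h'$ as the sum of increments over $h$ and $h'$, and integrate over $y\in[h_0,2h_0]$. We get

$$|\Delta(h+h')-\Delta(h)-\Delta(h')|\le\epsilon:=(C\delta)^{1/q}\qquad\text{for }h,h'\ge0,\ h+h'\le h_0.$$

Let $a=\Delta(h_0)/h_0$ and $\Delta_0(h)=\Delta(h)-ah$. This function is bounded. For $h\le h_0/2$ we have $2|\Delta_0(h)|\le|\Delta_0(2h)|+\epsilon$. For $h>h_0/2$ we have $|\Delta_0(h)|\le|\Delta_0(h_0-h)|+\epsilon$. Hence $\sup|\Delta_0|\le3\epsilon$, and (19) holds with $ah$ in place of $\Delta(h)$.

For any $u,u'\in I$, use this with $h=|\mu(u)-\mu(u')|$ and integrate over $\xi\in[h_0,2h_0]$. The result is

$$|m(u)-m(u')-a(\mu(u)-\mu(u'))|^q\le C\big(\delta+\chi(u)+\chi(u')\big).$$

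Fix $u'$ with $\chi(u')\le C\delta$ and integrate over $u$. ■

Let $\mathcal R$ be the set of states that the true system can reach from $Q$ in at most $k$ steps. Call a model of order $k$ *$\epsilon$-close* if $|\tilde m-m|\le\epsilon$ on $[-1,1]$ and $|\tilde g-g|\le\epsilon$ on $\mathcal R$. Put $T_0=N_0+k+1$, and recall $R_T$ from (9). It is nondecreasing in $T$.

*Lemma 5:* For every $\epsilon>0$ there is a $c>0$ such that every model of order $k$ with $R_{T_0}(\theta)\le c$ is $\epsilon$-close.

*Proof:* Start from a pair of states attaining $R_{T_0}$. For $t\le T_0$, the difference $X_t-\tilde X_t$ is a Lipschitz function of the inputs, uniformly over models. The input density is bounded below. Therefore a small mean square makes this difference small for all input sequences. Moreover,

$$|(g-\tilde g)(X_t)+(m-\tilde m)(U_t)|\le|V_{t+1}-\tilde V_{t+1}|+kL|X_t-\tilde X_t|.$$

By (P), every $x\in\mathcal R$ occurs as $X_t$ for some input and some $t<T_0$. So $(g-\tilde g)(x)+(m-\tilde m)(u)$ is uniformly small on $\mathcal R\times[-1,1]$. Since $g(0)=\tilde g(0)=0$, both terms are small. ■

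*Lemma 6:* Let $\kappa<q<2$ or $q=2$. For every model $\theta$ of order $k$ and every $T\ge T_0$,

$$d_q(\tilde m)\le C\big(R_T(\theta)+e^{-cT}\big).$$

*Proof:* For $q=2$, the first step alone gives $R_T\ge\operatorname{var}[m(U_0)-\tilde m(U_0)]\ge c\,d_2(\tilde m)$. Let $\kappa<q<2$. Since $d_q$ is bounded, Lemma 5 allows us to assume that the model is $\epsilon$-close, with $\epsilon\le c_0$ fixed below. We show that the true state is nearly a function of the model state, and then apply Lemma 4 to that function.

Fix $u_0\in[-1,1]$. Choose a regular state $x^0$ interior to $Q$ such that $v_1=g(x^0)+m(u_0)$ is regular. This can be arranged by varying the last coordinate of $x^0$. Continue with regular outputs $v_2,\ldots,v_k$ that require values $|W_t|<c_0$. All states visited lie in $\mathcal R$.

Let $K$ be a compact neighborhood of the two states $x^0$ and $[v_k,\ldots,v_1]^T$, and let $K^+$ be a compact neighborhood of $K$. Take both to consist of regular states.

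Choose a cube $B\subset Q\cap K$ centered at $x^0$, a cube $B'$ centered at $(v_k,\ldots,v_2)$, and a compact interval $I$ that is a neighborhood of $u_0$ in $[-1,1]$. For $k=1$, the cube $B'$ is absent. Take these sets and $\epsilon$ small enough, shrinking $I$ after $B$ and choosing $\epsilon$ last. By the Lipschitz bounds, every $\epsilon$-close model then has the following properties.

1. For $y\in B$, $u\in I$ and $z=(z_k,\ldots,z_2)\in B'$, the outputs $\tilde g(y)+\tilde m(u),z_2,\ldots,z_k$ lead the model from $y$ into $K$. The last $k-1$ of them require values of $\tilde m$ in $[-2c_0,2c_0]$.
2. As the last coordinate of $y$ runs through a side of $B$, the value $\tilde g(y)$ covers an interval of length at least $4L|I|$.
3. $|\tilde m(I)|\ge|m(I)|/2>0$.

Put $T'=T-N_0-k$. Let $\Phi(y)$ be the lexicographically first minimizer of $x\mapsto\tilde\rho_{T'}(x,y)$ on $\mathcal X$. This is a bounded Borel function. By the triangle inequality and minimality,

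$$\rho_{T'}(x,\Phi(y))\le2\tilde\rho_{T'}(x,y)+2\tilde\rho_{T'}(\Phi(y),y)\le4\tilde\rho_{T'}(x,y).$$

The left side involves two trajectories of the *true* system, so Lemma 3 applies. For $x\in K^+$ it gives

$$|x-\Phi(y)|^q\le C\big(\tilde\rho_{T'}(x,y)+e^{-cT}\big). \tag{20}$$

If $y\in K$ and $x\notin K^+$, then $\tilde\rho_{T'}(x,y)\ge|x-y|^2\ge c$. Thus (20) holds for all $x\in\mathcal X$ and $y\in K$.

Start the system and the model from a pair attaining $R_T$, and write $\delta=R_T+e^{-cT}$. By (20) and the Markov property,

$$E\big\{|X_t-\Phi(\tilde X_t)|^q\,1_K(\tilde X_t)\big\}\le C\delta,\qquad t\le N_0+k. \tag{21}$$

The last coordinate of $X_{N_0+k}$ is $V_{N_0+1}=g(X_{N_0})+m(U_{N_0})$. Therefore

$$\begin{aligned}
&\Phi_k(\tilde X_{N_0+k})-g(\Phi(\tilde X_{N_0}))-m(U_{N_0})\\
&\qquad=\big[\Phi_k(\tilde X_{N_0+k})-V_{N_0+1}\big]+\big[g(X_{N_0})-g(\Phi(\tilde X_{N_0}))\big].
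\end{aligned}$$

On the event that both model states lie in $K$, (21) bounds the $q$th absolute moment of each bracket by $C\delta$. The left side is a function of $(\tilde X_{N_0},U_{N_0},\tilde V_{N_0+k},\ldots,\tilde V_{N_0+2})$. By (P) and property 1, the law of this vector dominates $c$ times Lebesgue measure on $B\times I\times B'$. Hence

$$\int_{B'}\int_I\int_B\big|\Phi_k\big(z,\tilde g(y)+\tilde m(u)\big)-g(\Phi(y))-m(u)\big|^q\,dy\,du\,dz\le C\delta.$$

Fix $z$ and $y_1,\ldots,y_{k-1}$ so that the remaining integral is at most $C\delta$. Substitute for $y_k$ the right inverse of $y_k\mapsto\xi=\tilde g(y)$, using (13). By properties 2 and 3, we obtain the hypothesis of Lemma 4 with $\mu=\tilde m$ and $\phi=\Phi_k(z,\cdot)$. So, for some $a,b$,

$$\int_I|a\tilde m+b-m|^q\le C\delta.$$

Finitely many such intervals $I_j$ cover $[-1,1]$, with consecutive ones overlapping in intervals of positive length. They do not depend on the model. Let $a_j,b_j$ be the corresponding coefficients, and take the smallest of the corresponding numbers $\epsilon$.

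On each overlap $m$ is not constant. After decreasing $\epsilon$ once more, we therefore have there $\int|a\tilde m+b|^q\ge c(|a|+|b|)^q$ for all $a,b$. It follows that

$$\big(|a_j-a_{j+1}|+|b_j-b_{j+1}|\big)^q\le C\delta.$$

Thus the single pair $a_1,b_1$ serves on all intervals, and $d_q(\tilde m)\le C\delta$. ■
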